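\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathsf{var}}
\newcommand{\MER}{{\rm MER}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\op}{{\rm op}}
\newcommand{\rd}{{\rm d}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Imat}{\mathcal I_{\rm mat}}
\newcommand{\bS}{\mathbf S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Exact Minimum Excess Risk of Bayesian ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

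\begin{document}
\maketitle

\begin{abstract}
We determine the limit of the minimum excess risk (MER) of a two-layer neural network with Gaussian weights, when the width is proportional to the input dimension and the data size is proportional to the number of weights. The result covers every centered Lipschitz activation, including the centered ReLU. It applies to regression and to logistic classification, and to the log loss, the quadratic loss and all bounded losses. With equal output weights it holds whenever the ratio of width to dimension exceeds one. With finitely many output weights, this condition is imposed on each group of neurons.

For activations that have both a quadratic and a higher Hermite component, only an approximate formula from statistical physics was available. The obstacle is a matrix denoising problem with no rotational invariance: a Wishart matrix must be estimated from a noisy copy of itself and a noisy copy of its factor. We show that the posterior in this problem is log-concave, and deduce that noncommutative polynomials of the observations attain its Bayes risk asymptotically. The MER of the network is then given by a variational formula built from a conditional variance in free probability.
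\end{abstract}

\tableofcontents

\section{Introduction}

In Bayesian learning, parameters $W$ are drawn from a prior, and the data $Z^n=((X_1,Y_1),\ldots,(X_n,Y_n))$ and a fresh pair $(X,Y)$ are conditionally i.i.d.\ given $W$. Write $R_\ell(Y|V)=\inf_\psi\E[\ell(Y,\psi(V))]$ for the Bayes risk under a loss $\ell$. Xu and Raginsky \cite{XR} proposed to measure epistemic uncertainty by the \emph{minimum excess risk}
\begin{align}
\MER_\ell=R_\ell(Y|X,Z^n)-R_\ell(Y|X,W).
\end{align}
They bounded it from above and left lower bounds open. For regression by a neural network, their bounds involve estimation errors for which no expression was available.

Neural networks are a main reason for the interest in epistemic uncertainty, and they are often trained on about as many samples as they have weights. In this regime the MER stays of order one, so the relevant question is its value. We answer this question for two-layer networks whose hidden layer is wider than the input.

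\subsection{Overview of the presentation}

Section~\ref{sec:model} defines the model and states the main result, Theorem~\ref{th:main}. The proof has three parts.

Section~\ref{sec:matrix} contains the central step. The quadratic Hermite component of the network is a weighted Gram matrix of the weights. The higher components will turn out to act as a noisy observation of the weights themselves. Either source of information can be analyzed alone, but together they couple the unknown matrix to observations that do not commute. We prove that the Bessel function of a matrix argument is log-concave (Lemma~\ref{lm:bessel}), and use this to find the limiting Bayes risk of the combined problem (Theorem~\ref{th:matrix}).

Section~\ref{sec:white} computes the mutual information when the whole network function is observed in Gaussian white noise. The key fact there is that the overlap matrix of two posterior samples is nearly diagonal.

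Section~\ref{sec:samples} passes from white noise to labeled samples. It identifies the limit of the posterior predictive distribution, and hence the MER for each loss. Section~\ref{sec:discuss} discusses what remains open.

\subsection{Relation to existing works}

\subsubsection{Bounds on the MER}
For smooth models of fixed dimension $p$, the upper bounds of \cite{XR} are of order $p/n$ or $\sqrt{p/n}$, depending on the loss. Hafez-Kolahi et al.\ \cite{HK} obtained lower bounds of order $p/n$ by rate-distortion theory. These results do not determine the MER when $p$ and $n$ grow together.

\subsubsection{Exact learning curves}
Let $d$ be the input dimension. Limits of the Bayes risk have been obtained for generalized linear models \cite{BKMMZ}, for networks of fixed width \cite{Aubin}, and for wide networks with $n$ of order $d$, where only the linear component can be learned \cite{Cui,CTB}. For width of order $d$ and $n$ of order $d^2$, the quadratic activation was solved in \cite{Maillard,XMZK}, using its rotational invariance.

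The closest work is that of Barbier, Camilli, Nguyen, Pastore and Skerk \cite{B1,B2}; see also \cite{NB}. They treat general activations in this regime by the replica method. We owe to them the separation of the quadratic component from the higher ones, the description of the latter by diagonal overlaps, and the prediction of a specialization transition. They approximate the resulting matrix integral, and state in \cite{B1} that they do not expect their formula to be exact. Theorem~\ref{th:main} supplies an exact formula, with proof, for the widths considered here.

\subsubsection{Matrix denoising and free probability}
Rotationally invariant matrices are denoised by shrinking eigenvalues \cite{Bun,PBM}. Semerjian \cite{Sem} studied that problem through polynomial estimators. With several noncommuting observations, optimality of polynomial estimators amounts to convergence of the classical Fisher information to Voiculescu's free Fisher information \cite{Voi}. In general there is only an inequality between the corresponding entropies \cite{BCG}. Convergence is known for smooth, strongly convex matrix potentials whose gradients are approximable by trace polynomials \cite{Jekel}. Our use of Langevin dynamics to produce polynomials follows \cite{GS,Jekel}. The posterior of the weights is not log-concave, however, and convexity has to be found in other variables.

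\subsubsection{Proof techniques}
We use the Hamilton--Jacobi approach to inference \cite{DM}, with a volume argument from adaptive interpolation \cite{BM}. We add one sample at a time as in \cite{RP}, and control posterior covariances by Gaussian observations as in stochastic localization \cite{EM}. Lemma~\ref{lm:bessel} rests on an integral formula of Kaneko \cite{Kaneko}.

\subsection{A note on notation}
The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the Frobenius structure on vectors, matrices and tensors, and to $L^2(P_X)$ for functions. For a $d\times d$ matrix, $|A|_d=d^{-1/2}\|A\|$. The minimum mean square error is $R_2(U|V)=\E\|U-\E[U|V]\|^2$. Each occurrence of $\xi$ denotes a new independent standard Gaussian vector in the space at hand. Constants $c,C>0$ do not depend on $d$ and may change from line to line. Limits are taken as $d\to\infty$, and logarithms are natural.

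\section{Model and definitions}\label{sec:model}

\subsection{A two-layer network as the generative model}
The $k$ hidden neurons are divided into a fixed number $B$ of groups. Group $b$ has $k_b$ neurons, which share a known output weight $v_b\ne0$. We also write $v_i$ for the output weight of neuron $i$. We assume that
\begin{align}\label{eq:regime}
k_b/d\to\gamma_b\in(1,\infty)\quad\text{for every }b,\qquad n/d^2\to\alpha\in(0,\infty).
\end{align}
The unknown matrix $W\in\R^{k\times d}$ has i.i.d.\ $\mathcal N(0,1/d)$ entries. Its rows are $w_i$, and the rows of group $b$ form the block $W_b$. The network is
\begin{align}
F(x)=F_W(x)=\frac1{\sqrt d}\sum_{i=1}^k v_i\,\sigma(\langle w_i,x\rangle).
\end{align}
The activation $\sigma$ is Lipschitz, nonzero, and centered under $\mathcal N(0,1)$. Expand it as $\sigma=\sum_{m\ge1}a_mH_m$ in the orthonormal Hermite polynomials, and put
\begin{align}
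g(q)=\sum_{m\ge3}a_m^2q^m,\qquad
\rho=\Big(\sum_{m\ge1}a_m^2\Big)\sum_b\gamma_bv_b^2+a_2^2\Big(\sum_b\gamma_bv_b\Big)^2 .
\end{align}
On $[0,1]$ the function $g$ is convex, nondecreasing and Lipschitz.

The input $X\sim\mathcal N(0,I_d)$ is independent of $W$, and $Y\sim K(\cdot|F(X))$. Here $K(\cdot|u)$ is either $\mathcal N(u,\Delta)$ with $\Delta>0$, or the Bernoulli distribution with mean $1/(1+\exp(-u))$. In both cases
\begin{align}\label{eq:expfam}
K(\rd y|u)=\exp\{\chi(y)u-\zeta(u)\}\,K(\rd y|0),\qquad 0<\zeta''\le C,
\end{align}
with $\chi$ linear.

\subsection{A scalar problem and a matrix problem}
The loss and the label distribution enter the answer through a scalar prediction problem.

\begin{definition}
For $e\in[0,\rho]$, let $U=\sqrt{\rho-e}\,G+\sqrt e\,G'$ with $G,G'$ independent $\mathcal N(0,1)$, and let $Y\sim K(\cdot|U)$. Define
\begin{align}
\mu_\ell(e)=R_\ell(Y|G)-R_\ell(Y|U).
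\end{align}
\end{definition}

For Gaussian labels, $\mu_2(e)=e$ and $\mu_{\log}(e)=\frac12\log(1+e/\Delta)$. In both cases $\mu_{\log}$ is concave, Lipschitz and strictly increasing (Lemma~\ref{lm:scalar}).

The quadratic component enters through a matrix problem. Let $S_b=W_b^\top W_b$ and $S=\sum_bv_bS_b$. For $\lambda\ge0$ and $r\in[0,\infty)^B$, consider the observations
\begin{align}\label{eq:matobs}
N_0=\sqrt\lambda\,S+\xi/\sqrt d,\qquad N_b=\sqrt{r_b}\,W_b+\xi/\sqrt d\quad(1\le b\le B).
\end{align}
The first noise term lies in the space of symmetric matrices. Put $\Omega_b=N_b^\top N_b$.

\begin{definition}
With the infimum taken over real polynomials in $B+1$ noncommuting variables, define
\begin{align}
\cE(\lambda,r)&=\inf_P\ \lim_{d\to\infty}\E\big|S-P(N_0,\Omega_1,\ldots,\Omega_B)\big|_d^2,\label{eq:E}\\
\Imat(\lambda,r)&=\frac12\sum_b\gamma_b\log(1+r_b)+\frac12\int_0^\lambda\cE(\lambda',r)\,\rd\lambda'.
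\end{align}
\end{definition}

Normalized traces of words in independent Gaussian matrices converge in $L^2$ to constants, which are sums over noncrossing pairings \cite{MS}. So the limit in \eqref{eq:E} is an explicit quadratic function of the coefficients of $P$. Bounding the degree gives finite least-squares problems whose values decrease to $\cE(\lambda,r)$. In the language of free probability, $\cE$ is the squared distance from the limit of $S$ to the von Neumann algebra generated by the limits of $N_0,\Omega_1,\ldots,\Omega_B$.

\subsection{The limit of the minimum excess risk}
Define
\begin{align}
\cJ(s)&=\min_{q\in[0,1]^B}\ \sup_{r\in[0,\infty)^B}\Big\{\Imat(a_2^2s,r)+\frac12\sum_b\gamma_b\Big[sv_b^2\big(g(1)-g(q_b)\big)-r_b(1-q_b)\Big]\Big\},\label{eq:J}\\
\cI(\alpha)&=\min_{e\in[0,\rho]}\ \sup_{s\ge0}\Big\{\alpha\,\mu_{\log}(e)+\cJ(s)-\frac{se}2\Big\}.\label{eq:I}
\end{align}
The function $\cI$ is concave, so it is differentiable outside a countable set.

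\begin{theorem}\label{th:main}
Under \eqref{eq:regime}, $d^{-2}I(W;Z^n)\to\cI(\alpha)$. If $\cI$ is differentiable at $\alpha$, then \eqref{eq:I} has a unique minimizer $e^*$, and
\begin{align}
\MER_\ell\to\mu_\ell(e^*)
\end{align}
for the log loss, the quadratic loss, and every bounded loss.
\end{theorem}

The proof is completed in Section~\ref{sec:proof}.

\paragraph{Example: ReLU regression}\mbox{}

\noindent Take $B=1$, $v_1=1$, $k/d\to\gamma>1$, Gaussian labels, and $\sigma(x)=\max\{x,0\}-1/\sqrt{2\pi}$. The centering only shifts the labels by a known constant. Here
\begin{align}
a_2^2=\frac1{4\pi},\qquad g(q)=\frac1{2\pi}\Big(\sqrt{1-q^2}+q\arcsin q-1-\frac{q^2}2\Big).
\end{align}
For all but countably many $\alpha$, the smallest mean square prediction error of any learning algorithm converges to $\Delta+e^*$. Its aleatoric part is $\Delta$ and its epistemic part is $e^*$.

\section{Matrix denoising via log-concavity}\label{sec:matrix}

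\subsection{The Bessel function of a matrix argument}
In this subsection $k\ge d$ are arbitrary integers. Let $O$ be uniform on $\{O\in\R^{k\times d}:O^\top O=I_d\}$. For a positive semidefinite matrix $A$ with eigenvalues $z_1,\ldots,z_d$, put
\begin{align}
\cB_k(A)=\E\exp\Big\{\sum_{i=1}^d\sqrt{z_i}\,O_{ii}\Big\}.
\end{align}
The singular value decomposition gives $\E\exp\langle N,O\rangle=\cB_k(N^\top N)$ for every $N\in\R^{k\times d}$.

\begin{lemma}\label{lm:bessel}
The function $\log\cB_k$ is concave on the positive semidefinite cone. If $k>d$, then
\begin{align}\label{eq:bessellip}
0\le\frac{\partial}{\partial z_i}\log\cB_k\le\frac1{2(k-d)} .
\end{align}
\end{lemma}

\begin{proof}
We quote two identities. Below, $\kappa$ runs over partitions with at most $d$ parts, $C_\kappa$ is the zonal polynomial, and $(x)_\kappa=\prod_{(i,j)\in\kappa}(x+j-1-\frac{i-1}2)$. By \cite[Theorem~7.4.1]{Muirhead},
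\begin{align}\label{eq:0F1}
\cB_k(A)=\sum_\kappa\frac{C_\kappa(z/4)}{(k/2)_\kappa\,|\kappa|!}.
\end{align}
This series has nonnegative terms and converges for all $z\ge0$. For an integer $p\ge1$, set
\begin{align}\label{eq:selberg}
Q_p(z)=\int_{0<x_1<\cdots<x_p<1}\ \prod_{l=1}^p\Big(x_l^{k-d}\prod_{i=1}^d(x_l+z_i)\Big)\prod_{l<l'}(x_{l'}-x_l)^4\,\rd x .
\end{align}
Kaneko's evaluation of the Selberg correlation integral \cite{Kaneko}, with exponents $k-d$, $0$ and $4$, states that
\begin{align}\label{eq:2F1}
\frac{Q_p(z)}{Q_p(0)}=\sum_\kappa\frac{(-p)_\kappa\,(p+\frac{k-1}2)_\kappa}{(k/2)_\kappa}\,\frac{C_\kappa(-z)}{|\kappa|!}.
\end{align}

Replace $z$ by $z/(4p^2)$. Each term of \eqref{eq:2F1} then converges, as $p\to\infty$, to the corresponding term of \eqref{eq:0F1}. Only partitions with $\kappa_1\le p$ contribute, and for these the numerator is at most $(6p^2)^{|\kappa|}$ in absolute value once $p\ge k$. Dominated convergence gives
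\begin{align}
\cB_k(A)=\lim_{p\to\infty}Q_p\big(z/(4p^2)\big)/Q_p(0).
\end{align}
The integrand in \eqref{eq:selberg} is a product of nonnegative powers of positive linear functions of $(x,z)$, on a convex domain. It is therefore jointly log-concave. By Pr\'ekopa's theorem \cite{Prekopa}, $Q_p$ is log-concave in $z$, and so is the limit. A symmetric concave function of the eigenvalues is concave in the matrix \cite{Davis}. This proves the first claim.

For the second claim, let $\E'$ denote expectation under the law of $O$ tilted by $\exp\{\sum_l\sqrt{z_l}O_{ll}\}$. The uniform law is invariant under rotations of rows $i\le d$ and $j>d$. Differentiating the integral of $O_{ji}\exp\{\sum_l\sqrt{z_l}O_{ll}\}$ along such a rotation gives $\E'O_{ii}=\sqrt{z_i}\,\E'O_{ji}^2$. Sum over $j>d$ and use that column $i$ is a unit vector:
\begin{align}\label{eq:ward}
0\le\E'O_{ii}\le\frac{\sqrt{z_i}}{k-d}.
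\end{align}
The derivative in \eqref{eq:bessellip} equals $\E'O_{ii}/(2\sqrt{z_i})$.
\end{proof}

\subsection{Optimality of polynomial estimators}

\begin{theorem}\label{th:matrix}
Suppose that every $\gamma_b>1$. For all $\lambda\ge0$ and $r\in[0,\infty)^B$,
\begin{align}
\frac1dR_2(S|N_0,\ldots,N_B)\to\cE(\lambda,r),\qquad\frac1{d^2}I(W;N_0,\ldots,N_B)\to\Imat(\lambda,r).
\end{align}
\end{theorem}

\begin{proof}
The second limit follows from the first by the chain rule, Lemma~\ref{lm:gauss} and dominated convergence. In the first, the upper bound holds because every polynomial is an estimator. For the lower bound we approximate the posterior mean $\wh S$ by polynomials.

We use two standard facts \cite{BGL}. If $\pi$ has a density whose negative logarithm is $\theta$-strongly convex, then
\begin{align}\label{eq:funcineq}
\Var_\pi[f]\le\theta^{-1}\E_\pi\|\nabla f\|^2,\qquad\mathcal W_2^2(\pi',\pi)\le2\theta^{-1}\KL(\pi'\|\pi),
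\end{align}
where $\mathcal W_2$ is the Wasserstein distance.

\emph{Step 1: the posterior of the Gram matrices.}
Write $W_b=O_bS_b^{1/2}$. The frame $O_b$ is uniform and independent of $S_b$. The density of $S_b$ is proportional to $\det(S_b)^{(k_b-d-1)/2}\exp\{-d\tr S_b/2\}$. Integrate the frames out of the likelihood. The posterior $\nu$ of $\bS=(S_1,\ldots,S_B)$ then has density proportional to $\exp\{-dU\}$ on positive definite matrices, where
\begin{align}
U(\bS)&=\frac12\Big\|N_0-\sqrt\lambda\sum_bv_bS_b\Big\|^2+\sum_b\Big[\tr u_b(S_b)+\phi_b\big(\Omega_b^{1/2}S_b\Omega_b^{1/2}\big)\Big],\\
u_b(x)&=\frac{1+r_b}2x-\frac{k_b-d-1}{2d}\log x,\qquad\phi_b(A)=-\frac1d\log\cB_{k_b}(d^2r_bA).
\end{align}
By Lemma~\ref{lm:bessel}, $\phi_b$ is a convex function of the spectrum and is $C\sqrt d$-Lipschitz.

\emph{Step 2: removing the boundary.}
Since $\gamma_b>1$, there are constants $c_0,C_0>0$ such that the spectra of all $S_b$ lie in $[2c_0,C_0-c_0]$ with probability tending to one. Let $\mathcal K'$ be this set of tuples, and let $\mathcal K$ be the set with spectra in $[c_0,C_0]$. The average of the posterior is the prior, so $\nu(\mathcal K')\to1$ in probability.

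Redefine $u_b$ outside $[c_0,C_0]$ by holding its second derivative constant. Then $\theta\le u_b''\le C$ on $\R$, for a constant $\theta>0$. Extend $\phi_b$ to all symmetric matrices as $\inf_{A'\succeq0}\{\phi_b(A')+C\sqrt d\|A-A'\|\}$. The extension is still convex, spectral and $C\sqrt d$-Lipschitz. Let $\nu_1$ be the resulting Gibbs measure. It satisfies \eqref{eq:funcineq} with constant $\theta d$, and it is proportional to $\nu$ on $\mathcal K$.

The distance from $\mathcal K'$ to $\mathcal K^c$ is at least $c_0$. Apply the first inequality in \eqref{eq:funcineq} to $\min\{1,{\rm dist}(\cdot,\mathcal K')/c_0\}$:
\begin{align}
\nu_1(\mathcal K')\,\nu_1(\mathcal K^c)\le\frac{\nu_1(\mathcal K\setminus\mathcal K')}{\theta dc_0^2}.
\end{align}
Since $\nu_1(\mathcal K\setminus\mathcal K')/\nu_1(\mathcal K')=\nu(\mathcal K\setminus\mathcal K')/\nu(\mathcal K')$, we get $\nu_1(\mathcal K^c)\to0$. Hence the total variation distance between $\nu$ and $\nu_1$ tends to zero in probability. Both measures have variances in the norm $|\cdot|_d$ that are bounded in probability. So the $|\cdot|_d$-distance between their means tends to zero in probability.

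\emph{Step 3: smoothing.}
For $\varepsilon>0$, replace $\phi_b$ by its Moreau envelope
\begin{align}
\phi_b^\varepsilon(A)=\inf_{A'}\Big\{\phi_b(A')+\frac{\|A-A'\|^2}{2\varepsilon}\Big\}.
\end{align}
Call the new potential $U_2$ and the new measure $\nu_2$. The envelope is convex and spectral. Its gradient is $1/\varepsilon$-Lipschitz and has norm at most $C\sqrt d$, and $0\le\phi_b-\phi_b^\varepsilon\le C\varepsilon d$. Therefore $\KL(\nu_1\|\nu_2)\le C\varepsilon d^2$. By \eqref{eq:funcineq}, the means of $\nu_1$ and $\nu_2$ are within $C\sqrt\varepsilon$ in $|\cdot|_d$.

Write $\phi_b^\varepsilon(A)=\varphi(z)$, where $z$ is the vector of eigenvalues of $A$. The gradient $\nabla\phi_b^\varepsilon(A)$ has the eigenvectors of $A$ and eigenvalues $\partial_i\varphi(z)$. Exchanging $z_i$ and $z_j$ and using the Lipschitz bound on $\nabla\varphi$ gives $|\partial_i\varphi(z)-\partial_j\varphi(z)|\le|z_i-z_j|/\varepsilon$. Consequently
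\begin{align}\label{eq:spectral}
\nabla\phi_b^\varepsilon(A)=f_A(A)
\end{align}
for some $1/\varepsilon$-Lipschitz function $f_A:\R\to\R$ with $|f_A(0)|\le C+|A|_d/\varepsilon$.

\emph{Step 4: a chain of bounded length.}
Condition on observations for which $N_0$ and all $\Omega_b$ have operator norm at most $C$. This event has probability tending to one. On it, $U_2$ is $\theta$-strongly convex and has an $L$-Lipschitz gradient, with $L$ depending on $\varepsilon$ but not on $d$. Consider
\begin{align}
\bS^{(0)}=0,\qquad\bS^{(j+1)}=\bS^{(j)}-h\nabla U_2(\bS^{(j)})+\sqrt{2h}\,\xi/\sqrt d .
\end{align}
This is the Langevin algorithm for the potential $dU_2$ with step $h/d$, in dimension at most $Bd^2$. For $h\le2/(\theta+L)$, \cite[Theorem~1]{DK} gives
\begin{align}
\mathcal W_2\big({\rm law}(\bS^{(J)}),\nu_2\big)\le(1-\theta h)^J\,\mathcal W_2(\delta_0,\nu_2)+\frac{2L}\theta\sqrt{hBd}.
\end{align}
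By Steps 2 and 3, $d^{-1/2}\mathcal W_2(\delta_0,\nu_2)$ is bounded in probability. Choose first $\varepsilon$, then $h$, then $J$, all independent of $d$. We can thus make the conditional mean of $\sum_bv_bS_b^{(J)}$ as close to $\wh S$ in $|\cdot|_d$ as we wish, with probability as close to one as we wish.

\emph{Step 5: polynomial approximation.}
Keep the conditioning. Take as letters the matrices $N_0$, $\Omega_b$, and the $BJ$ noise matrices $\xi/\sqrt d$ of the chain. Their operator norms are bounded with probability tending to one. Call a random symmetric matrix $A$ \emph{approximable} if, for each $\eta>0$, there is $D$ independent of $d$ and of the observations such that, for large $d$,
\begin{align}
\Big|A-\sum_\omega c_\omega\,\omega\Big|_d\le\eta\quad\text{with probability at least }1-\eta .
\end{align}
Here $\omega$ runs over words of length at most $D$, and the coefficients $c_\omega\in[-D,D]$ may be random. The polynomial can be taken symmetric.

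Approximability is preserved by linear combinations and by $A\mapsto\Omega_b^{1/2}A\Omega_b^{1/2}$. It is also preserved by $A\mapsto f(A)$, for a random function $f$ with bounded Lipschitz constant and with $f(0)$ bounded in probability. Indeed, $\|f(A)-f(P)\|\le{\rm Lip}(f)\|A-P\|$ for symmetric matrices. The approximating polynomial $P$ has bounded operator norm with high probability. On a bounded interval, such functions $f$ are uniformly approximated by polynomials with bounded degree and coefficients. By \eqref{eq:spectral} and induction, each $S_b^{(J)}$ is approximable.

The second moment of $|S_b^{(J)}|_d$ is bounded. Setting the coefficients to zero on the exceptional event therefore makes the approximation hold in mean.

Now average over the noise of the chain. For a fixed matrix $A$ with $\|A\|=1$, the Gaussian Poincar\'e inequality gives $\Var[\langle A,\omega\rangle]\le C_D/d$. Hence
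\begin{align}
\big\|\E[c_\omega\omega]-\E[c_\omega]\,\E[\omega]\big\|\le D\sqrt{C_D/d}.
\end{align}
By Wick's formula, $\E[\omega]$ is a linear combination of words in $N_0,\Omega_1,\ldots,\Omega_B$. Its coefficients are constants times products of normalized traces and nonpositive powers of $d$, so they are bounded.

We have shown the following. For every $\eta>0$ there is $D$ such that, for large $d$ and with probability at least $1-\eta$, $\wh S$ is within $\eta$ of a polynomial $P(N_0,\Omega_1,\ldots,\Omega_B)$ whose degree and coefficients are bounded by $D$. The coefficients may depend on the observations. But $|S-P|_d^2$ converges in probability uniformly over such polynomials, since it involves finitely many normalized traces. Each limit is at least $\cE(\lambda,r)$. Thus $|S-\wh S|_d\ge\cE(\lambda,r)^{1/2}-2\eta$ with probability at least $1-2\eta$ for large $d$. This proves the lower bound.
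\end{proof}

\section{The white noise model via diagonal overlaps}\label{sec:white}

\subsection{Hermite expansion of the network}
Let $\bar W$ have rows $\bar w_i=w_i/\|w_i\|$. Outside an event of exponentially small probability, all $\|w_i\|$ lie in $[1/2,2]$ and $\|W\|_\op,\|\bar W\|_\op\le C$. Both operator norms have bounded moments.

Identify the Hermite polynomials of degree $m$ on $\R^d$ isometrically with symmetric tensors, so that $H_m(\langle\bar w,\cdot\rangle)$ corresponds to $\bar w^{\otimes m}$ for unit $\bar w$. Put
\begin{align}
T_m=\frac1{\sqrt d}\sum_iv_i\bar w_i^{\otimes m}.
\end{align}
Entrywise multiplication by a correlation matrix does not increase the operator norm. Applied to the Gram matrix of the tensors $\bar w_i^{\otimes m}$, this gives
\begin{align}\label{eq:riesz}
\Big\|\sum_ic_i\bar w_i^{\otimes m}\Big\|^2\le\|\bar W\|_\op^2\sum_ic_i^2\qquad(m\ge1).
\end{align}

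\begin{lemma}\label{lm:hermite}
\begin{enumerate}
\item[(a)] $\E\|F-\sum_{m\ge1}a_mT_m\|^2\to0$ and $\E\|T_2-d^{-1/2}S\|^2\to0$. The series converges in mean square uniformly in $d$.
\item[(b)] $\|F\|^2\to\rho$ in probability, and $\E[F(X)^4]\le C$.
\item[(c)] Let $W^1,\ldots,W^J$ have any joint law whose marginals are the prior, and let $F^j=F_{W^j}$. For fixed $t_1,\ldots,t_J\in\R$, in probability,
\begin{align}
\E_X\exp\Big\{{\rm i}\sum_jt_jF^j(X)\Big\}-\exp\Big\{-\frac12\Big\|\sum_jt_jF^j\Big\|^2\Big\}\to0 .
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\sigma(Rx)=\sum_{m\ge0}a_m(R)H_m(x)$. The component of $F$ of degree $m$ is $d^{-1/2}\sum_iv_ia_m(\|w_i\|)\bar w_i^{\otimes m}$. Since $\sigma$ is Lipschitz, $\sum_m(a_m(R)-a_m)^2\le C(R-1)^2$. Moreover $\|w_i\|-1$ is $O(d^{-1/2})$ in every $L^p$. So \eqref{eq:riesz} handles all degrees $m\ge1$, the comparison with $S$, and the tail of the series.

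The function $a_0(R)$ is Lipschitz, smooth near $1$, and zero at $1$. As $\E\|w_i\|=1+O(1/d)$, the independent variables $a_0(\|w_i\|)$ have mean $O(1/d)$ and are $O(d^{-1/2})$ in every $L^p$. Hence the constant component of $F$ tends to zero in every $L^p$.

(b) We have $\|T_1\|^2\to\sum_b\gamma_bv_b^2$ and $|S|_d^2\to\sum_b\gamma_bv_b^2+(\sum_b\gamma_bv_b)^2$. For $m\ge3$, the off-diagonal terms of $\|T_m\|^2$ contribute $O(d^{-1/2})$ in mean, so $\|T_m\|^2\to\sum_b\gamma_bv_b^2$. This gives the limit $\rho$. The moment bound follows from Gaussian concentration, because $F$ is $C\|W\|_\op$-Lipschitz in $x$.

(c) By (a), we may replace each network by $\sum_{m\le M}a_mT_m$ with $M$ fixed. View $T_m$ as a $d^l\times d^{m-l}$ matrix, where $0<l<m$. By \eqref{eq:riesz}, its operator norm is at most $Cd^{-1/2}\|\bar W\|_\op^2$. So, with probability tending to one, $\sum_jt_jT_m^j$ has bounded norm, and all these flattenings have operator norm $O(d^{-1/2})$. Its contractions with itself of orders $0<l<m$ then have norm $O(d^{-1/2})$.

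A finite sum of Wiener chaoses of positive orders, with converging norms and vanishing contractions, is asymptotically normal with the corresponding variance. This is due to Nualart, Peccati and Tudor; see \cite[Theorems~5.2.7 and~6.2.3]{NP}. Apply it along subsequences on which the norms converge.
\end{proof}

\subsection{The overlap of two posterior samples}\label{sec:overlap}
Fix $\lambda\ge0$ and $M\ge3$, and let $T=(a_mT_m)_{3\le m\le M}$. Add a noisy copy of $T$ to the observations \eqref{eq:matobs}:
\begin{align}
\cD=\Big(\sqrt{\lambda d}\,S+\xi,\ \ \sqrt t\,d\,T+\xi,\ \ \big(\sqrt{r_bd}\,W_b+\xi\big)_{b\le B}\Big),\qquad\Psi_d(t,r)=\frac{I(W;\cD)}{d^2}.
\end{align}
By Lemma~\ref{lm:gauss}, the functions $\Psi_d$ are concave and uniformly Lipschitz, with
\begin{align}\label{eq:derivs}
\partial_t\Psi_d=\frac12R_2(T|\cD),\qquad\partial_{r_b}\Psi_d=\frac1{2d}R_2(W_b|\cD).
\end{align}
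Pass to a subsequence on which $\Psi_d\to\Psi$ locally uniformly. At an interior point where $\Psi$ is differentiable, the gradients converge. At such a point define $q_b\in[0,1]$ by $\partial_{r_b}\Psi=\gamma_b(1-q_b)/2$. Let $\diag(q)$ be the $k\times k$ diagonal matrix with entry $q_b$ on group $b$.

For a $k\times k$ matrix $A$, put
\begin{align}
\|A\|_{\rm m}=\max_\Pi\langle\Pi,A\rangle=\max_\pi\sum_i|A_{i\pi(i)}|,
\end{align}
where $\Pi$ runs over signed permutation matrices and $\pi$ over permutations. A random $\Pi$ has entropy $H(\Pi)=O(d\log d)$, which is negligible on the scale $d^2$. The next proof uses this twice.

\begin{lemma}\label{lm:diag}
Let $(t,r)$ be an interior point where $\Psi$ is differentiable. If $W^1,W^2$ are conditionally independent posterior samples given $\cD$, then
\begin{align}
\E\big\|W^1(W^2)^\top-\diag(q)\big\|_{\rm m}=o(d).
\end{align}
\end{lemma}

\begin{proof}
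We may take $W^1=W$. For $u>0$, let $N^+=\sqrt{2ud}\,W+\xi$. Observing $N^+$ is equivalent to raising every $r_b$ by $2u$. Put
\begin{align}
\wh W=\E[W|\cD],\quad\wh W^+=\E[W|\cD,N^+],\quad\Sigma=\E[\wh W\wh W^\top],\quad\Sigma^+=\E[\wh W^+(\wh W^+)^\top].
\end{align}
Then $0\preceq\Sigma\preceq\Sigma^+\preceq I$. By \eqref{eq:derivs}, concavity, and differentiability at $(t,r)$,
\begin{align}\label{eq:small}
\lim_{u\downarrow0}\limsup_d\frac1d\tr(\Sigma^+-\Sigma)=0 .
\end{align}

\emph{Step 1: from the samples to the posterior mean.}
Let $\Pi$ be any signed permutation matrix determined by $(\cD,W^1,W^2)$. By \eqref{eq:sandwich},
\begin{align}
ud\,R_2(W|\cD,N^+)&\le I(W;N^+|\cD)=I(W;N^+|\cD,W^2)\\
&\le I(W;N^+|\cD,W^2,\Pi)+H(\Pi)\\
&\le ud\,R_2(W|\cD,W^2,\Pi)+H(\Pi).
\end{align}
By orthogonality,
\begin{align}
\E\big\|\E[W^1|\cD,W^2,\Pi]-\wh W\big\|^2\le\tr(\Sigma^+-\Sigma)+\frac{H(\Pi)}{ud}.
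\end{align}
The left side does not depend on $u$, so it is $o(d)$ by \eqref{eq:small}. The same holds with the two samples exchanged. Now
\begin{align}
\big\langle\Pi,W^1(W^2)^\top-\wh W\wh W^\top\big\rangle=\langle W^1-\wh W,\Pi W^2\rangle+\langle W^2-\wh W,\Pi^\top\wh W\rangle .
\end{align}
Condition the first term on $(\cD,W^2,\Pi)$ and the second on $(\cD,W^1,\Pi)$, and apply the Cauchy--Schwarz inequality. Taking the maximizing $\Pi$, we obtain $\E\|W^1(W^2)^\top-\wh W\wh W^\top\|_{\rm m}=o(d)$.

\emph{Step 2: from the posterior mean to its average.}
Let $\Pi=\Pi(\cD)$ maximize $\langle\Pi,\wh W\wh W^\top-\Sigma\rangle$, and put $A=I+(\Pi+\Pi^\top)/2$. For each possible value $a$ of $A$, we have $0\preceq a\preceq2I$. Define $N^a=\sqrt{ud}\,a^{1/2}W+\xi$, using the same noise for all $a$.

The pair $(\cD,N^a)$ is a signal $\Theta_a(W)$ plus standard Gaussian noise. Let $\Lambda_a$ be its log-density with respect to the standard Gaussian measure, and let $\Lambda$ be that of $\cD$. The function $\Lambda_a$ is convex, and its gradient is the posterior mean of $\Theta_a(W)$.

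The KL divergence of a distribution from the standard Gaussian is at least half the squared norm of its mean. Since $A$ is a function of $\cD$,
\begin{align}\label{eq:lowerA}
\E\big[\Lambda_A(\cD,N^A)-\Lambda(\cD)\big]\ge\frac{ud}2\,\E\langle A,\wh W\wh W^\top\rangle .
\end{align}
For deterministic $a$, the observation $N^a$ can be simulated from $N^+$. So \eqref{eq:sandwich} gives $I(W;N^a|\cD)\ge\frac{ud}2\langle a,I-\Sigma^+\rangle$, and
\begin{align}\label{eq:upperA}
\E\big[\Lambda_a(\cD,N^a)-\Lambda(\cD)\big]=\frac{ud}2\tr a-I(W;N^a|\cD)\le\frac{ud}2\langle a,\Sigma^+\rangle .
\end{align}

To compare these bounds, let $\Gamma$ be the standard Gaussian vector consisting of $\sqrt d\,W$ and all the noise in $(\cD,N^a)$. Apply the second inequality in \eqref{eq:funcineq} to the law of $\Gamma$ given $A$. This produces a copy $\widetilde\Gamma$, independent of $A$, with
\begin{align}
\E\|\Gamma-\widetilde\Gamma\|^2\le2H(A)=o(d^2).
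\end{align}
Build $(\widetilde W,\widetilde\cD,\widetilde N^A)$ from $\widetilde\Gamma$ and $A$.

On the set where $\|W\|_\op\le C$ and all row norms are at least $1/2$, the map $\Theta_a$ is $C\sqrt d$-Lipschitz. For the component $S$ this is immediate. For $T_m$, replace one tensor factor at a time. The remaining factors have a Gram matrix of bounded operator norm, as in \eqref{eq:riesz}. The complement of this set has exponentially small probability, so
\begin{align}
\E\big\|(\cD,N^A)-(\widetilde\cD,\widetilde N^A)\big\|^2=o(d^2).
\end{align}
Also $\nabla\Lambda_A(\cD,N^A)=\E[\Theta_A(W)|\cD,N^A]$ has second moment $O(d^2)$. Convexity and the Cauchy--Schwarz inequality yield
\begin{align}
\E\Lambda_A(\cD,N^A)\le\E\Lambda_A(\widetilde\cD,\widetilde N^A)+o(d^2).
\end{align}
By independence, \eqref{eq:upperA} applies to the right side conditionally on $A$. Combining it with \eqref{eq:lowerA}, we get
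\begin{align}
\E\|\wh W\wh W^\top-\Sigma\|_{\rm m}=\E\langle A,\wh W\wh W^\top-\Sigma\rangle\le2\tr(\Sigma^+-\Sigma)+o(d).
\end{align}
By \eqref{eq:small}, the left side is $o(d)$.

\emph{Step 3: the average.}
The matrix $\Sigma$ is invariant under permutations within each group. Its diagonal entries converge to the $q_b$ by \eqref{eq:derivs}. Each off-diagonal entry is repeated at least $\min_bk_b-1$ times in a row of norm at most one, so it is $O(d^{-1/2})$. Hence $\|\Sigma-\diag(q)\|_{\rm m}=o(d)$.
\end{proof}

\subsection{Mutual information in white noise}
Let $F^\flat$ be the projection of $F$ on the polynomials of degree at most $d$. This keeps all Gaussian channels finite-dimensional, and $\E\|F-F^\flat\|^2\to0$ by Lemma~\ref{lm:hermite}(a).

\begin{theorem}\label{th:white}
For every $s\ge0$, we have $d^{-2}I(W;\sqrt s\,d\,F^\flat+\xi)\to\cJ(s)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:hermite}(a) and \eqref{eq:cont}, we may replace $F^\flat$ by $(a_1T_1,a_2d^{-1/2}S,T)$ and let $M\to\infty$ at the end. We truncate $g$ accordingly; \eqref{eq:J} is continuous in $g$ for the uniform norm. The component $T_1$ lies in a space of dimension $d$, so it contributes $O(d\log d)$ to the mutual information. It remains to find $\Psi(s,0)$ with $\lambda=a_2^2s$, for any subsequential limit $\Psi$.

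Theorem~\ref{th:matrix} gives the initial condition $\Psi(0,r)=\Imat(\lambda,r)$. At an interior point of differentiability,
\begin{align}
R_2(T|\cD)=\E\|T\|^2-\frac1d\,\E\sum_{i,j}v_iv_j\,g\big(\langle\bar w_i^1,\bar w_j^2\rangle\big).
\end{align}
Let $A=W^1(W^2)^\top-\diag(q)$. The matrix with entries $A_{ij}^2/\|A\|_\op^2$ has row and column sums at most one. Birkhoff's theorem therefore gives
\begin{align}
\sum_{i,j}|A_{ij}|^3\le\|A\|_\op^2\,\|A\|_{\rm m}.
\end{align}
Also $\sum_i|A_{ii}|\le\|A\|_{\rm m}$. On $[-1,1]$, $g$ is Lipschitz and $|g(x)|\le g(1)|x|^3$. The row norms tend to one uniformly, in probability. By Lemma~\ref{lm:diag}, the off-diagonal terms are negligible, and in the diagonal terms we may replace the inner products by $q_b$. Uniform integrability follows from \eqref{eq:riesz}. Thus, almost everywhere,
\begin{align}
\partial_t\Psi=\frac12\sum_b\gamma_bv_b^2\Big[g(1)-g\Big(1-\frac{2\,\partial_{r_b}\Psi}{\gamma_b}\Big)\Big].
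\end{align}
The right side is a concave, nondecreasing and Lipschitz function of $\nabla_r\Psi\in\prod_b[0,\gamma_b/2]$. Extend each summand linearly to $\R$. Lemma~\ref{lm:hopf}, with $p_b=\gamma_b(1-q_b)/2$, then gives \eqref{eq:J}.
\end{proof}

The variable $q_b$ plays the role of the overlap of individual neurons in group $b$. The formula shows that it cannot leave zero continuously.

\begin{corollary}\label{co:jump}
There is $c>0$ such that, for $s>0$, every minimizer $q$ in \eqref{eq:J} satisfies $q=0$ or $\max_bq_b\ge c/s$. In particular $q=0$ for $s<c$. If $g\not\equiv0$, then $q\ne0$ for all large $s$.
\end{corollary}

\begin{proof}
By \eqref{eq:ward}, $\E\|\E[W_b|S_b,N_b]\|^2\le C_1r_bk_b$ for $r_b\le1$, with some constant $C_1\ge1$. Revealing all the $S_b$ makes $N_0$ irrelevant and can only reduce the error. Integrating \eqref{eq:derivs} at $t=0$ therefore gives
\begin{align}
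\Imat(\lambda,r)\ge\Imat(\lambda,0)+\frac12\sum_b\gamma_b\Big(r_b-\frac{C_1r_b^2}2\Big),\qquad r\in[0,1]^B .
\end{align}
At $q=0$ the supremum in \eqref{eq:J} is attained at $r=0$. For other $q$, take $r=q/C_1$. The objective at $q$ exceeds its value at $0$ by at least $c\|q\|^2-Cs\|q\|^3$, which proves the first claim.

For the last claim take $q_b=1/2$, and use $\Imat(\lambda,r)\le\Imat(\lambda,0)+\frac12\sum_b\gamma_b\log(1+r_b)$. The objective exceeds its value at $0$ by at most $C-cs\,g(1/2)$, which is negative for large $s$.
\end{proof}

\section{The MER via the white noise model}\label{sec:samples}

We now give the learner both the samples and a white noise observation. Let $V_s=sdF^\flat+\beta_s$, where $\beta$ is an independent standard Brownian motion. Put
\begin{align}
\Phi_d(n/d^2,s)=d^{-2}I(W;Z^n,V_s),
\end{align}
and interpolate linearly in the first variable. The slope in that variable is $I(W;Y|X,Z^n,V_s)$, the MER for the log loss given $(Z^n,V_s)$. It is nonincreasing in $n$ by \cite[Lemma~1]{XR}, and is at most $C\E\|F\|^2$ by \eqref{eq:expfam}. Together with Lemma~\ref{lm:gauss}, this shows that $\Phi_d$ is uniformly Lipschitz and concave in each variable.

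Pass to a subsequence on which $\Phi_d\to\Phi$ locally uniformly. Then $\Phi(0,\cdot)=\cJ$ by Theorem~\ref{th:white}, and the right derivative $\partial_s^+\Phi$ lies in $[0,\rho/2]$.

\subsection{Concentration of the overlap of functions}

\begin{lemma}\label{lm:conc}
Let $n/d^2\to\alpha>0$, let $s\ge0$, and put $e=2\partial_s^+\Phi(\alpha,s)$. There is a sequence $s_d\to s$ such that conditionally independent posterior samples $F^1,F^2$ given $(Z^n,V_{s_d})$ satisfy $\langle F^1,F^2\rangle\to\rho-e$ in probability.
\end{lemma}

\begin{proof}
Let $m_u$ and $C_u$ be the posterior mean and covariance of $F^\flat$ given $(Z^n,V_u)$. Put $L_i(w)=\chi(Y_i)F_w(X_i)-\zeta(F_w(X_i))$ and
\begin{align}
\Lambda_u=\log\int\exp\Big\{\sum_{i=1}^nL_i(w)+d\langle F_w^\flat,V_u\rangle-\frac{ud^2}2\|F_w^\flat\|^2\Big\}P_W(\rd w).
\end{align}

We first show that $\Var[\Lambda_u]=O(d^3)$ for fixed $u$. Let $\delta_i$ be the change in $\Lambda_u$ caused by including sample $i$. By Jensen's inequality, $\delta_i$ lies between the means of $L_i$ under the posteriors without and with that sample. If $W'$ is drawn from either posterior, then $F_{W'}(X_i)$ has the law of $F(X)$. So $\E\delta_i^2\le C$ by Lemma~\ref{lm:hermite}(b). The Efron--Stein inequality, with the Gaussian Poincar\'e inequality for $\beta_u$, gives $\E\Var[\Lambda_u|W]=O(d^2)$.

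Next vary $W$ in a direction $\dot W$. The induced variation of $F$ satisfies $\|\dot F\|\le C\|\dot W\|$. The derivative of $\E[\Lambda_u|W]$ is
\begin{align}
\sum_i\E\Big[\big(\chi(Y_i)-\zeta'(F(X_i))\big)\dot F(X_i)\,\delta_i\,\Big|\,W\Big]+ud^2\big\langle\E[m_u|W],\dot F\big\rangle .
\end{align}
Here $\delta_i$ replaces $\Lambda_u$ because the score of $Y_i$ has conditional mean zero. Its conditional variance is at most $C$, so the gradient of $\E[\Lambda_u|W]$ has second moment $O(d^4)$. The entries of $W$ have variance $1/d$. The Poincar\'e inequality now gives the claimed bound.

By It\^o's formula, with $\beta'$ the innovation Brownian motion,
\begin{align}\label{eq:ito}
\rd\Lambda_u=\frac{d^2}2\|m_u\|^2\,\rd u+d\,\langle m_u,\rd\beta'_u\rangle,\qquad\frac{\rd}{\rd u}\E\|m_u\|^2=d^2\,\E\tr C_u^2 .
\end{align}
Fix $\eta>0$ and consider $u\in[s+\eta,s+2\eta]$. Let $o_\eta$ denote an error that vanishes as $d\to\infty$ and then $\eta\to0$. By concavity and the right-continuity of $\partial_s^+\Phi$, we have $\E\|m_u\|^2=\rho-e+o_\eta$ uniformly on this interval. Since $m_u$ is a martingale, $\E\|m_u-m_{u'}\|^2=o_\eta$ for any two points of the interval.

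By the first identity in \eqref{eq:ito} and the variance bound, the average of $\|m_u\|^2$ over the interval has vanishing variance. Therefore
\begin{align}
\E\big|\|m_u\|^2-(\rho-e)\big|=o_\eta
\end{align}
uniformly on the interval. By the second identity, some $u$ in it has $\E\tr C_u^2\le C/(\eta d^2)$. At that point, the inner product of two posterior samples of $F^\flat$ has conditional mean $\|m_u\|^2$ and conditional variance $\tr C_u^2+2\langle m_u,C_um_u\rangle\to0$. Let $\eta\to0$ slowly with $d$.
\end{proof}

\subsection{The posterior predictive distribution}

\begin{lemma}\label{lm:pred}
In the setting of Lemma~\ref{lm:conc}, for each loss in Theorem~\ref{th:main},
\begin{align}
R_\ell(Y|X,Z^n,V_{s_d})-R_\ell(Y|X,W)\to\mu_\ell(e).
\end{align}
\end{lemma}

\begin{proof}
Let $\nu$ be the conditional law of $F(X)$ given $(X,Z^n,V_{s_d})$, and let $\wh\nu$ be its characteristic function. By Lemmas~\ref{lm:hermite} and~\ref{lm:conc},
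\begin{align}
\E\prod_{j=1}^J\wh\nu(t_j)=\E\exp\Big\{{\rm i}\sum_jt_jF^j(X)\Big\}\to\exp\Big\{-\frac e2\sum_jt_j^2-\frac{\rho-e}2\Big(\sum_jt_j\Big)^2\Big\}.
\end{align}
These expectations determine the law of a random probability measure. The limits are those of $\mathcal N(\sqrt{\rho-e}\,G,e)$. Since $\E\int x^4\nu(\rd x)\le C$, the laws of $\nu$ are tight for the $\mathcal W_2$ topology. So $\nu$ converges in distribution to this random Gaussian in that topology.

For $U\sim\nu$ and $Y\sim K(\cdot|U)$, write $f_\ell(\nu)=R_\ell(Y)-R_\ell(Y|U)$. The quantity in the lemma is $\E f_\ell(\nu)$. We have $0\le f_\ell(\nu)\le C(1+\int x^2\nu(\rd x))$, which is uniformly integrable. It remains to check that $f_\ell$ is $\mathcal W_2$-continuous.

For bounded losses, this holds because $u\mapsto K(\cdot|u)$ is Lipschitz in total variation. For the quadratic loss, $f_\ell$ is the variance of a Lipschitz function of $U$. For the log loss, $f_\ell=I(U;Y)$; continuity follows from \eqref{eq:cont} for Gaussian labels, and from continuity of the binary entropy for logistic labels.
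\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}
Suppose that $\Phi(\cdot,s)$ is differentiable at $\alpha>0$. The concave functions $\Phi_d(\cdot,s_d)$ converge to $\Phi(\cdot,s)$, so their slopes at $n/d^2$ converge to $\partial_\alpha\Phi(\alpha,s)$. Lemma~\ref{lm:pred} for the log loss gives
\begin{align}\label{eq:pde}
\partial_\alpha\Phi(\alpha,s)=\mu_{\log}\big(2\partial_s^+\Phi(\alpha,s)\big).
\end{align}
By Lemma~\ref{lm:scalar}, we can extend $\mu_{\log}$ linearly to $\R$ and apply Lemma~\ref{lm:hopf}. We find $\Phi(\alpha,0)=\cI(\alpha)$. This holds for every subsequential limit, which proves the convergence of the mutual information.

Now let $\cI$ be differentiable at $\alpha$. Each minimizer $e^*$ in \eqref{eq:I} defines an affine function of slope $\mu_{\log}(e^*)$ that touches $\cI$ from above at $\alpha$. So $\mu_{\log}(e^*)=\cI'(\alpha)$, and $e^*$ is unique. Equation \eqref{eq:pde} also applies at $s=0$, and gives $2\partial_s^+\Phi(\alpha,0)=e^*$. By Lemma~\ref{lm:pred}, there is a sequence $s_d\to0$ such that the MER given $(Z^n,V_{s_d})$ tends to $\mu_\ell(e^*)$.

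Finally we remove $V_{s_d}$. The slopes of $\Phi_d(\cdot,0)$ and $\Phi_d(\cdot,s_d)$ at $n/d^2$ both converge to $\cI'(\alpha)$. Their difference is
\begin{align}
I(V_{s_d};Y|X,Z^n)\to0 .
\end{align}
This proves the claim for the log loss. By Pinsker's inequality, the total variation distance between the predictive distributions of $Y$ with and without $V_{s_d}$ tends to zero in mean. This proves it for bounded losses. Since $\E Y^4\le C$, the difference of the two predictive means tends to zero in $L^2$, which proves it for the quadratic loss. \qed

\section{Discussion}\label{sec:discuss}

\subsection{Comparison with the general bounds}
The bound $\MER_{\log}\le I(W;Z^n)/n$ of \cite{XR} converges here to $\cI(\alpha)/\alpha$, while the MER itself converges to $\cI'(\alpha)$ wherever this derivative exists. Theorem~\ref{th:main} also shows that the single number $e^*$ determines the minimum epistemic uncertainty for all the losses considered.

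The function $\cE$ is a decreasing limit of explicit least-squares values. We do not have a closed form for it, or a useful rate of convergence in the degree. The polynomial estimators of Theorem~\ref{th:matrix} can be evaluated in polynomial time. We make no such claim for learning the network from samples.

\subsection{Narrower networks}
The assumption $\gamma_b>1$ enters Theorem~\ref{th:main} only through Theorem~\ref{th:matrix}. When $\gamma_b<1$, the Gram matrix $S_b$ lies on a nonconvex set of singular matrices, and the argument fails. Polynomials are still estimators in that case, so $\Psi(0,r)\le\Imat(\lambda,r)$. The proofs of Sections~\ref{sec:white} and~\ref{sec:samples} then give $\limsup d^{-2}I(W;Z^n)\le\cI(\alpha)$ for all positive $\gamma_b$. We do not know whether equality always holds. Continuously distributed output weights and deeper networks are also outside the scope of the theorem.

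\section*{Appendix}
\appendix

\section{Miscellaneous lemmas}

\subsection{Gaussian channels}
\begin{lemma}[\cite{GSV,PP}]\label{lm:gauss}
Let $\Theta_1,\ldots,\Theta_J$ be square-integrable, finite-dimensional functions of $W$. Let $V$ be jointly distributed with $W$, and put $N_j=\sqrt{t_j}\,\Theta_j+\xi$. Then $I(W;N_1,\ldots,N_J|V)$ is concave in $t\in[0,\infty)^J$, and its derivative in $t_j$ is $\frac12R_2(\Theta_j|V,N_1,\ldots,N_J)$.
\end{lemma}

We use two consequences. For $N=\Theta+\xi$, integrating the derivative gives
\begin{align}\label{eq:sandwich}
\tfrac12R_2(\Theta|V,N)\le I(W;N|V)\le\tfrac12R_2(\Theta|V).
\end{align}
Next, interpolate between two signals along $(t_1,t_2)=(t,1-t)$, and use the triangle inequality for $\sqrt{R_2}$. This gives
\begin{align}\label{eq:cont}
\big|I(W;\Theta+\xi)-I(W;\Theta'+\xi)\big|\le\tfrac12\sqrt{\E\|\Theta-\Theta'\|^2}\Big(\sqrt{\E\|\Theta\|^2}+\sqrt{\E\|\Theta'\|^2}\Big).
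\end{align}

\subsection{The scalar problem}
The concavity in the next lemma is known from \cite{BKMMZ}.

\begin{lemma}\label{lm:scalar}
The function $\mu_{\log}$ is concave, Lipschitz and strictly increasing on $[0,\rho]$.
\end{lemma}

\begin{proof}
Let $\beta$ be a scalar Brownian motion and $Y\sim K(\cdot|\beta_\rho)$. Then $\mu_{\log}(e)=I(\beta_\rho;Y)-I(\beta_{\rho-e};Y)$. Let $p_t(y|x)$ be the density of $Y$ given $\beta_t=x$. For each $y$, $p_t(y|\beta_t)$ is a martingale. It\^o's formula for $p\log p$ gives
\begin{align}
\frac{\rd}{\rd t}I(\beta_t;Y)=\frac12\E\Big[\big(\partial_x\log p_t(Y|\beta_t)\big)^2\Big]=\frac12\E\Big[\E\big[\chi(Y)-\zeta'(\beta_\rho)\,\big|\,Y,\beta_{[0,t]}\big]^2\Big].
\end{align}
The right side is nondecreasing in $t$ and is at most $\frac12\sup\zeta''$. It is positive for $t>0$, because $\E[Y|\beta_t=x]$ is strictly increasing in $x$.
\end{proof}

\subsection{A Hopf--Lax formula}
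This is a version, on an orthant, of the classical formula for semiconcave solutions of Hamilton--Jacobi equations.

\begin{lemma}\label{lm:hopf}
Let $\mathcal P\subset[0,\infty)^B$ be a compact box. Let $h:\R^B\to\R$ be concave, Lipschitz and nondecreasing in each coordinate. Suppose that $\Phi(t,r)$ is Lipschitz on $[0,\infty)^{1+B}$ and concave in $r$, and that $\nabla_r\Phi\in\mathcal P$ and $\partial_t\Phi=h(\nabla_r\Phi)$ almost everywhere. Then
\begin{align}
\Phi(t,0)=\min_{p\in\mathcal P}\ \sup_{r\ge0}\big\{t\,h(p)+\Phi(0,r)-\langle p,r\rangle\big\}.
\end{align}
\end{lemma}

\begin{proof}
The minimum is attained by lower semicontinuity. For $p\in\mathcal P$, let $u\ge0$ be a supergradient of $h$ at $p$. Then $\partial_t\Phi-\langle u,\nabla_r\Phi\rangle\le h(p)-\langle u,p\rangle$ almost everywhere. Integrate along translates of the segment from $(0,tu)$ to $(t,0)$, and use continuity. This gives
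\begin{align}
\Phi(t,0)\le t\,h(p)+\Phi(0,tu)-\langle p,tu\rangle,
\end{align}
which proves the upper bound.

For the lower bound, let $h_\eta$ be a mollification of $h$ with $|h-h_\eta|\le\eta$. Let $\Phi^\varepsilon$ be a mollification of $\Phi$ that uses only nonnegative shifts of size at most $\varepsilon$. It is concave in $r$, and $E^\varepsilon=|\partial_t\Phi^\varepsilon-h(\nabla_r\Phi^\varepsilon)|$ tends to zero locally in $L^1$. For $r_0\in[0,\eta]^B$, solve
\begin{align}
r'(\tau)=\nabla h_\eta(p(\tau)),\qquad p(\tau)=\nabla_r\Phi^\varepsilon(t-\tau,r(\tau)),\qquad r(0)=r_0 .
\end{align}
The velocity is bounded and nonnegative. Its divergence is $\tr(\nabla^2h_\eta\,\nabla_r^2\Phi^\varepsilon)\ge0$, so the flow does not decrease volume. Hence the average over $r_0$ of $\int_0^tE^\varepsilon(t-\tau,r(\tau))\,\rd\tau$ tends to zero as $\varepsilon\to0$. Choose $\varepsilon\le\eta$ and $r_0$ for which this integral is at most $\eta$.

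Let $p^*\in\mathcal P$ be a supergradient of $\Phi(0,\cdot)$ at $r(t)$. Integrating along the path,
\begin{align}
\Phi(t,0)&\ge\Phi(0,r(t))+\int_0^t\big[h_\eta(p(\tau))-\langle r'(\tau),p(\tau)\rangle\big]\rd\tau-C\eta\\
&\ge\Phi(0,r(t))+\int_0^t\big[h_\eta(p^*)-\langle r'(\tau),p^*\rangle\big]\rd\tau-C\eta\\
&\ge t\,h(p^*)+\sup_{r\ge0}\big\{\Phi(0,r)-\langle p^*,r\rangle\big\}-C\eta .
\end{align}
The second line uses the concavity of $h_\eta$, and the third uses the choice of $p^*$. Let $\eta\to0$.
\end{proof}

\end{document}
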